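\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ar}{\mathcal A_{\mathrm{rand}}}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Randomized acceleration of the proximal point method: the sharp minimax constant, per-step floors, and Fej\'er rigidity in linear dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
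\maketitle

\begin{abstract}
\noindent
Consider a maximal monotone inclusion, a starting point at distance $d_0$ from its solutions, and a budget of $K$ resolvent evaluations. Jia, Shehu and Yao gave an instance on which every method that forms affine combinations of resolvent values has residual at least $d_0/\sqrt{(K+1)(k+1)}$ at each step $k\le K$, with equality only for the Fej\'er polynomial. The terminal value $d_0/(K+1)$ holds for all deterministic methods by a theorem of Park and Ryu. We extend the terminal value, the per-step floors and the uniqueness statement to \emph{all randomized methods with arbitrary queries}, in dimension \emph{linear in $K$}. For every $\varepsilon\in(0,1)$ we construct one random instance in dimension $O(\varepsilon^{-13}K)$ on which every such method, with probability at least $1-\varepsilon$, obeys all $K$ floors up to a factor $1-\varepsilon$. A method can come close to a floor only by nearly reproducing the Fej\'er residual vector. Hence the randomized minimax residual in $\R^d$ is $(1-o(1))d_0/(K+1)$ whenever $d/K\to\infty$, and the dependence of the dimension on $K$ is optimal up to a logarithm. The main tool is a speed limit for adaptive queries to a Haar unitary matrix, which remains valid when a small constant fraction of the space has been queried.
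\end{abstract}

\noindent\textbf{Keywords.} proximal point method, randomized algorithms, oracle complexity, Halpern iteration, Haar unitary matrix

\medskip
\noindent\textbf{MSC 2020.} 47H05, 47J25, 60B20, 68Q17, 90C60

\section{Introduction}

Let $M$ be a maximal monotone operator on a real Hilbert space $\Hh$. The proximal point method and its accelerations approach the inclusion $0\in M(x)$ through the resolvent $J=(I+M)^{-1}$, and measure progress by the residual $r(y)=Jy-y$. Write $R=2J-I$, and let $d_0$ be the distance from the starting point $y_0$ to the zeros of $M$.

The main theorem of Jia, Shehu and Yao \cite{JSY} concerns methods whose queries and outputs are affine combinations of $y_0$ and earlier resolvent values, such as Anderson acceleration. For each $K$ it provides an instance of dimension $2(K+1)$, with $d_0=1$, on which these methods satisfy
\begin{equation}\label{eq:jsy}
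\norm{r(y_k)}^2\ \ge\ \frac1{(K+1)(k+1)}\qquad(k\le K).
\end{equation}
Equality singles out the Fej\'er average, or averaged reflection,
\begin{equation}\label{eq:fejer}
\hat y_k=\frac1{k+1}\sum_{j=0}^kR^jy_0 .
\end{equation}

A deterministic method that leaves the affine hull can be defeated by building the instance around its queries \cite{PR}. This is impossible against a randomized method. The usual remedy is to hide the instance in a space so large that the method never notices a direction it has not been shown. In dimension $O(K)$, however, the queries span a constant fraction of the space. This leaves the following question.
\begin{quote}
\emph{Can randomization and unrestricted queries beat \eqref{eq:jsy}, even by a constant factor, when the dimension is a large multiple of the budget?}
\end{quote}
We show that they cannot.

\subsection{Contributions}

Let $\Ar$ be the class of all randomized methods with access to $J$ (Definition~\ref{def:class}).

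\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=3.2em]
\item \textbf{Floors and Fej\'er rigidity for all randomized methods} (Theorem~\ref{thm:main}). If $\dim\Hh\ge C\varepsilon^{-13}K$, there is one random maximal monotone operator with $d_0\le1$ on which every method in $\Ar$ satisfies, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:main}
\norm{r(y_k)}^2\ \ge\ \frac{1-\varepsilon}{(K+1)(k+1)}+\frac12\norm{r(y_k)-r(\hat y_k)}^2
\qquad\text{for all }1\le k\le K.
\end{equation}
The first term extends \eqref{eq:jsy}. The second is a stable form of the uniqueness of the Fej\'er polynomial.

\item \textbf{The randomized minimax value} (Corollary~\ref{cor:value}). The minimax expected residual $V_K(d)$ over $\Ar$ in $\R^d$ satisfies
\[
\frac{1-C(K/d)^{1/13}}{K+1}\ \le\ V_K(d)\ \le\ \frac1{K+1}.
\]
A lower bound of order $1/K$ requires $d$ to be at least of order $K/\log K$ (Proposition~\ref{prop:low}).

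\item \textbf{A speed limit for adaptive queries} (Theorem~\ref{thm:speed}). Let $U$ be a Haar unitary on $\C^n$ and $e$ a random unit vector. After $k$ evaluations of $y\mapsto Uy+2e$, a Krylov method knows $e,Ue,\dots,U^{k-1}e$. We prove that, when $k/n$ is small, no adaptive method can find a vector appreciably correlated with a smooth average of powers $U^ie$ lying just outside this range.
\end{enumerate}

The instance in C1 is nonlinear. For affine operators with skew-adjoint linear part we obtain the same floors in dimension $O(K)$ up to an absolute constant (Corollary~\ref{cor:affine}).

\subsection{Related work}

\textbf{Exact rates.} Halpern's iteration \cite{Halpern} attains $d_0/(K+1)$, as shown by Lieder \cite{Lieder} and, in proximal form, by Kim \cite{Kim}. Park and Ryu \cite{PR} proved the matching terminal bound for all deterministic methods, in dimension about $2K$. Their paper and \cite{JSY} are the closest earlier results. Neither treats randomized methods with unrestricted queries.

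\textbf{Randomized lower bounds in high dimension.} One standard technique hides a chain of coordinates by a random rotation and suppresses small accidental correlations by a threshold \cite{WS,CDHS}. Zhang et al.\ \cite{Zhang} use it for monotone variational inequalities, and note that their randomized bound is not established in dimension linear in the budget. We borrow from this technique the use of a threshold and the confinement of queries to a ball. A second technique simulates an adaptive algorithm by a block Krylov method \cite{Chewi,DEM,Shamir}. It hands the algorithm on the order of $K^2$ Krylov vectors, and gives no information once these span the space. In a sufficiently large dimension, we expect that such tools would also give the sharp constant. The point of C1 is to obtain it, together with all the floors, in linear dimension.

\textbf{Hidden random matrices.} Lower bounds in linear dimension are known for linear systems, up to constant or logarithmic factors \cite{BHSW,WF}. Derezi\'nski, Epperly and Meyer \cite{DEM} use the fact that the unqueried part of a Haar matrix $Q$ remains Haar to show that $Qx=b$ is hard without access to $Q^{\mathsf T}$. Our starting point is the same fact, but we must follow powers of the matrix of order $K$. The reduced unitary $U_j$ of Section~\ref{sec:explore} is a value of the Liv\v sic characteristic function. That this reduction preserves Haar measure is due to Neretin \cite{Neretin}; see also \cite{BNN}. We apply it along adaptively chosen subspaces.

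\subsection{Notation}

Hilbert spaces are separable, and $P_E$ is the metric projection onto a closed convex set $E$. We regard $\C^n$ as a real Hilbert space with $\inner xy=\operatorname{Re}x^*y$, but its subspaces and linear maps are complex. The Frobenius norm is $\norm\cdot_F$. For a Laurent polynomial $a=\sum_ia_iu^i$ with scalar or vector coefficients, put
\[
\norm a_2^2=\sum_i\norm{a_i}^2,\qquad \Delta a=(1-u)a .
\]
For vector coefficients we write $a[U]=\sum_iU^ia_i$, so that $(fa)[U]=f(U)\,a[U]$ for scalar $f$. The letter $C$ denotes absolute constants that may change from line to line.

\section{The class $\Ar$ and the upper bounds}

\begin{definition}[The class $\Ar$]\label{def:class}
A method in $\Ar$ draws a random seed, independent of the operator, and produces queries $v_0,v_1,\dots$ and outputs $y_1,y_2,\dots$ in $\Hh$. The points $v_k$ and $y_k$ are arbitrary measurable functions of the seed and of $Jv_0,\dots,Jv_{k-1}$. For $\dim\Hh=d\le\infty$, set
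\[
V_K(d)=\inf_{\Ar}\ \sup_{M:\,d_0\le1}\ \E\norm{r(y_K)} .
\]
\end{definition}

The maps $R=2J-I$ are exactly the nonexpansive self-maps of $\Hh$, and the fixed points of $R$ are the zeros of $M$ \cite[Ch.~23]{BC}. We therefore specify instances, and answer queries, through $R$. Note that $r=(R-I)/2$.

\begin{theorem}[Lieder \cite{Lieder}, Kim \cite{Kim}]\label{thm:halpern}
If $M$ has a zero, the iteration $y_k=(y_0+kRy_{k-1})/(k+1)$ satisfies $\norm{r(y_k)}\le d_0/(k+1)$. Hence $V_K(d)\le1/(K+1)$.
\end{theorem}

\begin{remark}[Averaged reflection on nonlinear problems]
In \cite{JSY} this upper bound is asserted for $\hat y_K$ and every $M$. The telescoping argument given there needs $R$ to be affine. For $R(y)=|y-\frac14|-\frac14$ on $\R$ and $y_0=1$, we have $d_0=1$, $\hat y_5=\frac14$ and $|r(\hat y_5)|=\frac14>\frac16$. We use Theorem~\ref{thm:halpern} instead.
\end{remark}

In low dimension the classical center-of-gravity method is much faster.

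\begin{proposition}[Low dimension]\label{prop:low}
For finite $d$ we have $V_K(d)\le2(2/3)^{K/d}$.
\end{proposition}
\begin{proof}
Let $G_0$ be the ball of radius $2$ about $y_0$. Query the centroid $v_k$ of $G_k$, stop if $r(v_k)=0$, and otherwise put $G_{k+1}=\{x\in G_k:\inner{r(v_k)}{x-v_k}\ge0\}$. Output the query with the least residual norm $t$, and note that $t\le\norm{r(y_0)}\le1$. The nearest zero $z$ satisfies $\inner{r(v)}{z-v}\ge\norm{r(v)}^2$ for all $v$, so $G_K$ contains the ball of radius $t$ about $z$. By Gr\"unbaum's inequality \cite{Grunbaum}, a cut through the centroid retains at most $2/3$ of the volume. Thus $t^d\le2^d(2/3)^K$.
\end{proof}

\section{Exploring a Haar unitary}\label{sec:explore}

From now on $U$ is a Haar unitary on $\C^n$, and $e$ is an independent uniform unit vector. The \emph{affine instance} and its residual are
\[
R_0y=Uy+2e,\qquad r_0(y)=e+\tfrac12(U-I)y .
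\]

\subsection{Eliminating the queried subspace}

\begin{definition}[Exploration]
An \emph{exploration of length $k$}, where $1\le k\le n/4$, is an orthonormal sequence $q_1,\dots,q_k$ such that $q_1$ is nonrandom and $q_j$ is $\F_{j-1}$-measurable. Here $\F_j=\sigma(e,Uq_1,\dots,Uq_j)$. We write
\[
Q_j=\operatorname{span}(q_1,\dots,q_j),\quad H_j=Q_j^\perp,\quad H_j'=(UQ_j)^\perp,\quad P_j=P_{H_j},\quad \E_j=\E[\,\cdot\mid\F_j].
\]
\end{definition}

Given $\F_j$, the map $U|_{H_j}$ is uniform among the isometries from $H_j$ onto $H_j'$. This standard fact (cf.\ \cite[Thm.~3.1]{DEM}) follows by induction: a uniform isometry, conditioned on its value at one prescribed unit vector, is uniform between the two orthogonal complements.

Almost surely $1$ is not an eigenvalue of $U$. Then $P_{UQ_j}(I-U):Q_j\to UQ_j$ is bijective. Indeed, if $P_{UQ_j}s=Us$, comparing norms gives $s\in UQ_j$, so $s=Us$ and $s=0$. Hence there is a unique linear map $S_j:\C^n\to Q_j$ such that
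\begin{equation}\label{eq:Gamma}
\Gamma_jw:=w+(I-U)S_jw\in H_j'\qquad\text{for all }w\in\C^n .
\end{equation}
Both $S_j$ and $\Gamma_j$ are determined by $U|_{Q_j}$, so they are $\F_j$-measurable. Also $S_0=0$.

\begin{lemma}[The reduced unitary]\label{lem:reduced}
For all $w\in\C^n$,
\begin{equation}\label{eq:energy}
\norm{\Gamma_jw}^2=\norm w^2+2\inner w{S_jw}.
\end{equation}
In particular $\Gamma_j$ maps $H_j$ isometrically onto $H_j'$. Given $\F_j$, the map $U_j=(\Gamma_j|_{H_j})^{-1}U|_{H_j}$ is a Haar unitary on $H_j$, and
\begin{equation}\label{eq:reduced}
Uw=U_jw+(I-U)S_jU_jw\qquad(w\in H_j).
\end{equation}
\end{lemma}
\begin{proof}
We have $w+S_jw=\Gamma_jw+US_jw$, and the two terms on the right are orthogonal. Taking squared norms gives \eqref{eq:energy}. Its last term vanishes for $w\in H_j$, and $\dim H_j=\dim H_j'$. The law of $U_j$ follows from that of $U|_{H_j}$, and \eqref{eq:reduced} restates $Uw=\Gamma_jU_jw$.
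\end{proof}

\subsection{The effect of one query}

For $1\le j\le k$ define
\[
\xi_j=U_{j-1}q_j,\qquad \eta_j=\frac{\xi_j}{1-q_j^*\xi_j},\qquad s_j=(q_jq_j^*+S_{j-1})\eta_j .
\]
These vectors are $\F_j$-measurable because $\Gamma_{j-1}\xi_j=Uq_j$.

\begin{lemma}[The one-step identities]\label{lem:step}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\E_{j-1}\eta_j=0$, \ $\E_{j-1}\norm{P_j\eta_j}^2=1$, \ and \ $\E_{j-1}\eta_j\eta_j^*\preceq\frac2nP_{j-1}$.
\item $Uq_j=P_j\eta_j+(I-U)s_j$.
\item $S_j=S_{j-1}+(q_j+S_{j-1}q_j)(\Gamma_{j-1}\eta_j)^*\Gamma_{j-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $j$ from $q,\xi,\eta$ and the index $j-1$ from $S,\Gamma$. Put $\alpha=q^*\xi$ and $m=n-j+1$.

(i) Given $\F_{j-1}$, the vector $\xi$ is uniform on the unit sphere of the $m$-dimensional space $H_{j-1}$. Replace $\xi$ by $\zeta\xi$ and average over $|\zeta|=1$. The expansion $\eta=\sum_{i\ge0}\alpha^i\xi$ shows that $\eta$ averages to $0$ and that $\eta\eta^*$ averages to $\xi\xi^*/(1-|\alpha|^2)$. Now $\xi=\alpha q+(1-|\alpha|^2)^{1/2}\omega$, where $\omega$ is uniform on the unit sphere of $H_j$ and independent of $\alpha$. The variable $|\alpha|^2$ has density $(m-1)(1-x)^{m-2}$ on $[0,1]$. Therefore
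\[
\E_{j-1}\eta\eta^*=\frac{qq^*}{m-2}+\frac{P_j}{m-1}.
\]
In particular $\eta$ is integrable. The claims follow since $m-2\ge n/2$.

(ii) Dividing \eqref{eq:reduced}, at index $j-1$ and $w=q$, by $1-\alpha$ gives
\[
(1+q^*\eta)Uq=\eta+(I-U)S\eta .
\]
Substitute $\eta=P_j\eta+(q^*\eta)q$ in the first term on the right and rearrange.

(iii) For any $w\in\C^n$ and $\lambda\in\C$,
\[
w+(I-U)\big(Sw+\lambda(q+Sq)\big)=\Gamma w+\lambda(\Gamma q-Uq)\in H_{j-1}' .
\]
Since $Uq=\Gamma\xi$ and $(\Gamma\xi)^*\Gamma q=\bar\alpha$, this vector is orthogonal to $Uq$ when
$\lambda=(\Gamma\xi)^*\Gamma w/(1-\bar\alpha)=(\Gamma\eta)^*\Gamma w$. It then lies in $H_j'$, and uniqueness in \eqref{eq:Gamma} gives the formula.
\end{proof}

Put $D_j=\norm{S_jP_j}_F^2$. For $0<\gamma\le1$, let $\Omega\in\F_k$ be the event $\{\max_{j\le k}D_j\le k/\gamma\}$. For a random vector $X$, write $\norm X_\Omega=(\E[\one_\Omega\norm X^2])^{1/2}$.

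\begin{lemma}[The size of $S_k$]\label{lem:size}
We have $\Pr(\Omega)\ge1-\gamma$. For every $\F_0$-measurable unit vector $w$,
\[
\E\norm{\Gamma_kw}^2=1,\qquad \norm{S_kw}_\Omega^2\le\frac{4k^2}{\gamma n}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}(iii), $S_jP_j=S_{j-1}P_j+(q_j+S_{j-1}q_j)(P_j\eta_j)^*$. Since $q_j\perp S_{j-1}q_j$, part (i) gives
\[
\E_{j-1}D_j=\norm{S_{j-1}P_j}_F^2+1+\norm{S_{j-1}q_j}^2=D_{j-1}+1 .
\]
Thus $D_j$ is a nonnegative submartingale with mean $j$, and Doob's maximal inequality gives $\Pr(\Omega)\ge1-\gamma$.

The increment $X_j=S_jw-S_{j-1}w$ satisfies
\[
\E_{j-1}X_j=0,\qquad \E_{j-1}\norm{X_j}^2\le\tfrac2n(1+D_{j-1})\norm{\Gamma_{j-1}w}^2 .
\]
If $\E\norm{\Gamma_{j-1}w}^2=1$, then $X_j$ is integrable by Cauchy--Schwarz. By induction and \eqref{eq:energy}, we get $\E_0S_jw=0$ and $\E\norm{\Gamma_jw}^2=1$ for all $j$. On $\Omega$ we have $S_kw=\sum_j\one_{\{D_{j-1}\le k/\gamma\}}X_j$. The $k$ summands are orthogonal in $L^2$, and each has second moment at most $4k/(\gamma n)$.
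\end{proof}

\begin{corollary}[A small residual forces a small norm]\label{cor:norm}
With probability at least $1-3\gamma$, every $y\in Q_k$ satisfies $\norm y\le(4k/\gamma)\big(\norm{r_0(y)}+n^{-1/2}\big)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:size} to $e$, and also sum it over a fixed orthonormal basis. By Markov's inequality, with probability at least $1-3\gamma$ we have both $\norm{S_ke}\le2k/(\gamma\sqrt n)$ and $\norm{S_k}_F\le2k/\gamma$. For $y\in Q_k$, uniqueness in \eqref{eq:Gamma} gives $y=-S_k(I-U)y=2S_k(r_0(y)-e)$.
\end{proof}

\section{The speed limit}\label{sec:speed}

The vector $f(U)e$ has mean square norm $\norm f_2^2$. For a smooth bump $f$ of width comparable to $k$, the quantity $k\norm{\Delta f}_2$ is comparable to $\norm f_2$. The next theorem then says that only a fraction $O(\sqrt{k/n})$ of $f(U)e$ can be found, provided the bump avoids the exponents $0,\dots,k-1$.

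\begin{theorem}[Speed limit]\label{thm:speed}
Consider an exploration of length $k$ and an $\F_k$-measurable subspace $W$ with $\dim W\le2k$. Let $f$ be a fixed scalar Laurent polynomial whose exponents all lie in $[k,3k]$, or all lie in $[-3k,-1]$. For $0<\gamma\le1$, with probability at least $1-2\gamma$,
\[
\norm{P_Wf(U)e}\le\frac C\gamma\sqrt{\frac kn}\,\big(\norm f_2+k\norm{\Delta f}_2\big).
\]
\end{theorem}
\begin{proof}
Put $\beta=\sqrt{k/(\gamma n)}$. By Lemma~\ref{lem:size} and Markov's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\norm{P_Wf(U)e}_\Omega\le C\beta\big(\norm f_2+k\norm{\Delta f}_2\big).
\end{equation}

\emph{Step 1: unqueried vectors.} Let $a=\sum_{i=1}^{3k}a_iu^i$ have $\F_k$-measurable coefficients in $H_k$. We claim that
\begin{equation}\label{eq:fresh}
\norm{P_Wa[U]}_\Omega\le C\beta\Big((\E\norm a_2^2)^{1/2}+k\,(\E\norm{\Delta a}_2^2)^{1/2}\Big).
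\end{equation}
Write $T=U_k$ and $S=S_k|_{H_k}$. Iterating \eqref{eq:reduced} gives, for $w\in H_k$,
\[
U^iw=T^iw+\sum_{l=1}^iU^{i-l}(I-U)ST^lw .
\]
Set $Z_m=\sum_{l\ge1}T^la_{m+l}$, which vanishes for $m\ge3k$. Summation by parts yields
\begin{equation}\label{eq:parts}
a[U]=Z_0+\sum_{m\ge0}U^m(I-U)SZ_m=Z_0+SZ_0+\sum_{m=1}^{3k}U^mS(Z_m-Z_{m-1}).
\end{equation}
Here $Z_m-Z_{m-1}=\sum_{l\ge1}T^l(\Delta a)_{m+l}$. Given $\F_k$, the map $T$ is Haar on a space of dimension at least $n/2$. Lemma~\ref{lem:haar} therefore gives
\begin{gather*}
\E_k\norm{P_WZ_0}^2\le\frac{8k}n\norm a_2^2,\qquad
\E_k\norm{SZ_0}^2\le\frac{4D_k}n\norm a_2^2,\\
\E_k\norm{S(Z_m-Z_{m-1})}^2\le\frac{4D_k}n\norm{\Delta a}_2^2 .
\end{gather*}
On $\Omega$ we have $D_k/n\le\beta^2$, and always $\norm{P_WU^m}\le1$. The triangle inequality in \eqref{eq:parts} proves \eqref{eq:fresh}.

The same bound holds for $a[U^{-1}]$ when the coefficients lie in $H_k'$. To see this, let $\Gamma=\Gamma_k|_{H_k}$, $T'=\Gamma T^{-1}\Gamma^{-1}$ and $S'=US\Gamma^{-1}$. Given $\F_k$, the map $T'$ is Haar on $H_k'$. The map $S'$ is $\F_k$-measurable, with $\norm{S'}_F^2=D_k$. For $w\in H_k'$, \eqref{eq:Gamma} gives
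\[
U^{-1}w=\Gamma^{-1}T'w=T'w-(I-U)S\Gamma^{-1}T'w=T'w+(I-U^{-1})S'T'w .
\]
This is \eqref{eq:reduced} for the triple $(U^{-1},T',S')$, so the argument above applies to it.

\emph{Step 2: exponents in $[k,3k]$.} We rewrite $e$ in terms of unqueried vectors, at the price of one power of $U^{-1}$ per query. Define Laurent polynomials by
\[
b_0=P_1e,\qquad c_j=q_j^*b_{j-1},\qquad b_j=P_jb_{j-1}+u^{-1}c_j\,P_j\eta_j\qquad(1\le j\le k).
\]
The coefficients of $b_j$ are $\F_j$-measurable and lie in $H_j$. Since $c_1=0$, the exponents of $b_j$ and of $u^{-1}c_j$ lie in $[-(k-1),0]$.

We have the orthogonal decomposition $b_{j-1}=P_jb_{j-1}+c_jq_j$. For every fixed scalar Laurent polynomial $g$, Lemma~\ref{lem:step}(i) thus gives
\[
\E_{j-1}\norm{gb_j}_2^2=\norm{gP_jb_{j-1}}_2^2+\norm{gc_j}_2^2=\norm{gb_{j-1}}_2^2 .
\]
Consequently
\begin{equation}\label{eq:mass}
\E\norm{gb_j}_2^2\le\norm g_2^2,\qquad \E\norm{gc_j}_2^2\le\norm g_2^2 .
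\end{equation}
By Lemma~\ref{lem:step}(ii), $b_{j-1}[U]=b_j[U]+(I-U)U^{-1}c_j(U)s_j$. Sum over $j$ and apply $f(U)$ to obtain
\begin{equation}\label{eq:three}
f(U)e=(q_1^*e)f(U)q_1+(fb_k)[U]+N[U],\qquad N=\sum_{j=1}^ku^{-1}(\Delta f)\,c_js_j .
\end{equation}
The exponents of both $fb_k$ and $N$ lie in $[1,3k]$.

The first term of \eqref{eq:three} has second moment $\norm f_2^2/n$, because $q_1$ is nonrandom, $e$ is independent of $U$, and $\E U^l=0$ for $l\ne0$. The projection of the second term on $W$ is bounded as in \eqref{eq:goal} by \eqref{eq:fresh} and by \eqref{eq:mass} with $g=f$ and $g=\Delta f$.

For the third term, Lemma~\ref{lem:step}(i) gives $\E_{j-1}s_j=0$ and $\E_{j-1}\norm{s_j}^2\le\frac2n(1+D_{j-1})$. On $\Omega$ we may insert the factor $\one_{\{D_{j-1}\le k/\gamma\}}$ in the $j$th summand of $N$. The summands are then square-integrable martingale differences for the norm $\norm\cdot_2$. By \eqref{eq:mass},
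\[
\E\big[\one_\Omega\norm N_2^2\big]\le\frac{4k^2}{\gamma n}\norm{\Delta f}_2^2 .
\]
Since $N$ has at most $3k$ coefficients, $\norm{N[U]}\le\sqrt{3k}\,\norm N_2$. Hence $\norm{N[U]}_\Omega\le C\beta k\norm{\Delta f}_2$, and \eqref{eq:goal} follows.

\emph{Step 3: exponents in $[-3k,-1]$.} By \eqref{eq:Gamma},
\[
f(U)e=f(U)\Gamma_ke-(\Delta f)(U)S_ke .
\]
The first term equals $a[U^{-1}]$ for $a=f(1/u)\Gamma_ke$, whose coefficients lie in $H_k'$. Step~1 and $\E\norm{\Gamma_ke}^2=1$ bound its projection as required. For the second term, combine $\norm{(\Delta f)(U)}\le\sqrt{3k+1}\,\norm{\Delta f}_2$ with $\norm{S_ke}_\Omega\le2\beta\sqrt k$. This proves \eqref{eq:goal}.
\end{proof}

\section{The sharp randomized minimax}\label{sec:minimax}

Fix $K\ge1$ and $0<\delta\le\delta_0$, where $\delta_0\le1/10$ is a sufficiently small absolute constant. Put
\[
n=\lceil\delta^{-13}K\rceil,\qquad \varrho=60\,\delta^{-2}\sqrt K,\qquad h_j=\sum_{i=0}^jU^ie .
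\]
After a translation we may take $y_0=0$.

\subsection{The test polynomials}

For $1\le k\le K$ let $\ell=\ell_k=\lceil\delta k\rceil$, and define
\[
\pi_k(u)=\Big(\frac1\ell\sum_{i=0}^{\ell-1}u^i\Big)^2,\qquad f_k^+=u^k\pi_k(u),\qquad f_k^-=u^{-1}\pi_k(1/u).
\]
Both $f_k^+$ and $f_k^-$ are admissible in Theorem~\ref{thm:speed}. The coefficients of $\pi_k$ lie in $[0,1/\ell]$ and sum to one, and $\Delta\pi_k$ has $2\ell$ coefficients of modulus $\ell^{-2}$. Hence
\begin{equation}\label{eq:smooth}
\norm{f_k^\pm}_2+k\norm{\Delta f_k^\pm}_2\le\ell^{-1/2}+\sqrt2\,k\ell^{-3/2}\le3\delta^{-3/2}k^{-1/2}.
\end{equation}
Next define the Laurent polynomials
\[
\psi_k^+=\frac{1-f_k^+}{1-u},\qquad \psi_k^-=\frac{f_k^--1}{1-u},\qquad \psi_k=\psi_k^++\psi_k^- .
\]
The exponents of $\psi_k^+$ lie in $[0,k+2\ell-3]$, and those of $\psi_k^-$ lie in $[1-2\ell,-1]$. The coefficients of $\psi_k$ increase from $0$ to $1$, equal $1$ at the exponents $-1,\dots,k-1$, and then decrease to $0$. The number of nonzero coefficients is
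\begin{equation}\label{eq:count}
k+1+4(\ell-1)\le(1+4\delta)(k+1).
\end{equation}

\subsection{Floors on the affine instance}

\begin{proposition}\label{prop:affine}
Consider an exploration of length $K$ and subspaces $W_1\subseteq\dots\subseteq W_K$, where $W_k\supseteq Q_k$ is $\F_k$-measurable and $\dim W_k\le2k$. With probability at least $1-C\delta$, the following hold for all $1\le j\le K$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{h_j}\le(1+C\sqrt\delta)\sqrt{j+1}$.
\item If $y\in W_j$ and $\norm{r_0(y)}\le5/\sqrt{j+1}$, then $\norm y<\varrho$ and
\[
\norm{r_0(y)}^2\ge\frac{1-C\delta}{j+1}+\frac12\Big\|r_0(y)-\frac{h_j}{j+1}\Big\|^2 .
\]
\item $\varrho\,\norm{P_{W_K}f_K^\pm(U)e}\le\tau/2$, where $\tau=C_0\delta$ and $C_0\ge1$ is an absolute constant.
\end{enumerate}
\end{proposition}
\begin{proof}
Let the \emph{grid} consist of the positive terms of the sequence $k_0=K$, $k_{i+1}=k_i-\ell_{k_i}$. For a grid point $k$ put $\gamma_k=\delta^2(k/K)^{1/4}$. Since $k_i\le(1-\delta)^iK$, the numbers $\gamma_k$ sum to at most $4\delta$. Let $p_k=(u\psi_k)(U)e$. We show that each of the following statements fails with probability at most $C\gamma_k$.
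\begin{enumerate}[label=(\alph*)]
\item $\norm{P_{W_k}f_k^\pm(U)e}\le C\delta\gamma_k/\sqrt k$.
\item Every $y\in W_k$ with $\norm{r_0(y)}\le6/\sqrt k$ has $\norm y\le56\sqrt k/\gamma_k$.
\item $\inner{p_k}e\ge1-\delta$ and $\norm{p_k}^2\le(1+5\delta)(k+1)$.
\item $\norm{p_k-h_j}^2\le C\delta k$ for all $j$ with $k-\ell_k<j\le k$.
\end{enumerate}

For (a), Theorem~\ref{thm:speed} and \eqref{eq:smooth} give the bound
\[
C\gamma_k^{-1}\delta^{-3/2}n^{-1/2}\le C\gamma_k^{-1}\delta^5K^{-1/2}=C\delta\gamma_k/\sqrt k .
\]
For (b), extend $q_1,\dots,q_k$ by $\F_k$-measurable vectors to an exploration of length $2k$ whose span contains $W_k$, and apply Corollary~\ref{cor:norm} to it.

For (c), apply \eqref{eq:conc} to $F=u\psi_k$ and to $F=|\psi_k|^2$. The first has mean $1$ and $\int|F|^2\le Ck$. The second has mean at most $(1+4\delta)(k+1)$ and $\int|F|^2\le Ck^3$. By Chebyshev's inequality, (c) fails with probability at most $Ck/(n\delta^2)\le C\gamma_k$.

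For (d), the polynomial $u\psi_k-\sum_{i=0}^ju^i$ has at most $5(\ell_k-1)\le5\delta k$ nonzero coefficients. They lie in $[0,1]$, and the coefficient sequence has total variation at most $4$. On the unit circle the polynomial is therefore bounded in modulus by
\[
G(u)=\min\{5\delta k,\ 4/|1-u|\},
\]
which does not depend on $j$. By the spectral theorem, $\norm{p_k-h_j}^2\le e^*G^2(U)e$. We have $\int G^2\le C\delta k$ and $\int G^4\le C(\delta k)^3$. So \eqref{eq:conc} proves (d) outside an event of probability $C\delta k/n\le C\gamma_k$.

With probability at least $1-C\delta$, statements (a)--(d) thus hold at all grid points. Then (iii) is (a) at $k=K$. Given $j$, take the grid point $k$ with $k-\ell_k<j\le k$, so that $j\ge(1-\delta)k$. Statements (c) and (d) give (i).

Let $y$ be as in (ii). By (b), $\norm y\le56\sqrt k/\gamma_k\le56\delta^{-2}\sqrt K<\varrho$. Since $U^*p_k-p_k=(f_k^--f_k^+)(U)e$, statements (a) and (c) yield
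\[
\inner{p_k}{r_0(y)}=\inner{p_k}e+\tfrac12\inner{(f_k^--f_k^+)(U)e}y\ge1-C\delta .
\]
Expanding the square and using (c) and (d), we conclude that
\[
\frac12\Big\|r_0(y)-\frac{h_j}{j+1}\Big\|^2
\le\Big\|r_0(y)-\frac{p_k}{j+1}\Big\|^2+\frac{\norm{p_k-h_j}^2}{(j+1)^2}
\le\norm{r_0(y)}^2-\frac{1-C\delta}{j+1}. \qedhere
\]
\end{proof}

\subsection{The hard instance}

The fixed point of $R_0$ typically has norm of order $\sqrt n$, whereas the sharp constant requires norm close to $\sqrt{K+1}$. We create such a fixed point by folding the space along a hyperplane that the method cannot reach.

\begin{definition}[The folded instance]\label{def:instance}
Let $\dim\Hh\ge2n$, identify $\C^n$ with a real subspace of $\Hh$, and let $B=\{x\in\C^n:\norm x\le\varrho\}$. With $\tau$ as in Proposition~\ref{prop:affine}, put
\[
\phi=(1+\tau)\psi_K^+-(1-\tau)\psi_K^-,\qquad z'=\phi(U)e,\qquad z=R_0z' .
\]
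Let $E=\{x\in\C^n:\norm{x-z'}\le\norm{x-z}\}$, and define
\[
R=R_0\circ(2P_E-I)\circ P_B .
\]
\end{definition}

The set $E$ is closed and convex, so $R$ is nonexpansive on $\Hh$. We take $\delta_0$ small enough that $\tau\le1/10$, and put $L=(1+4\tau)\sqrt{K+1}$. Note that $L\le\frac35\varrho$.

\begin{lemma}[Geometry of the fold]\label{lem:fold}
With probability at least $1-C\delta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\norm z\le L$ and $Rz=z$.
\item If a subspace $W$ satisfies $\varrho\norm{P_Wf_K^\pm(U)e}\le\tau/2$, then $W\cap B\subseteq E$.
\item $\norm{r(P_By)}\le\frac54\norm{r(y)}$ for all $y\in\Hh$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constant coefficient of $u\phi$ is $-(1-\tau)$. Also $z=(u\phi+2)(U)e$, where $u\phi+2$ has coefficients of modulus at most $1+\tau$, whose number is given by \eqref{eq:count} with $k=K$. Apply \eqref{eq:conc} to $u\phi$ and to $|u\phi+2|^2$. Outside an event of probability $CK/(n\delta^2)\le C\delta$,
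\[
\inner{Uz'}e\ge-1+\frac\tau2,\qquad
\norm z^2\le\big((1+\tau)^2(1+4\delta)+\tau\big)(K+1)\le L^2 .
\]

(i) The point $z$ lies in $B$, and $2P_E-I$ maps $z$ to $z'$. Hence $Rz=R_0z'=z$.

(ii) A point $x\in\C^n$ lies in $E$ exactly when $\inner x{z-z'}\le\frac12(\norm z^2-\norm{z'}^2)$. The right side equals $2+2\inner{Uz'}e$, which is at least $\tau$. On the other hand,
\[
z-z'=(2-\Delta\phi)(U)e=\big((1+\tau)f_K^++(1-\tau)f_K^-\big)(U)e ,
\]
so $\inner x{z-z'}\le\tau$ for all $x\in W\cap B$.

(iii) Write $\bar y=P_By$ and $y=(1+\kappa)\bar y+y^\perp$. Here $y^\perp\perp\C^n$, $\kappa\ge0$, and $\kappa=0$ unless $\norm{\bar y}=\varrho$. Put $g=\bar y-R\bar y$. Since $I-R$ is monotone and vanishes at $z$, we have $\inner{\bar y}g\ge\inner zg\ge-L\norm g$. As $Ry=R\bar y$,
\[
\norm{y-Ry}^2\ge\norm{\kappa\bar y+g}^2\ge\kappa^2\varrho^2-2\kappa L\norm g+\norm g^2\ge\Big(1-\frac{L^2}{\varrho^2}\Big)\norm g^2\ge\frac{16}{25}\norm g^2. \qedhere
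\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Randomized floors and Fej\'er rigidity]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K\ge1$, $0<\varepsilon<1$ and $\dim\Hh\ge C\varepsilon^{-13}K$. Then there is a random maximal monotone operator on $\Hh$, with $d_0\le1$, such that for every method in $\Ar$ the following hold with probability at least $1-\varepsilon$, simultaneously for all $1\le k\le K$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Floor and rigidity.}
$\displaystyle\norm{r(y_k)}^2\ge\frac{1-\varepsilon}{(K+1)(k+1)}+\frac12\norm{r(y_k)-r(\hat y_k)}^2$.
\item \textbf{Attainment.}
$\displaystyle\norm{r(\hat y_k)}\le\frac{1+\sqrt\varepsilon}{\sqrt{(K+1)(k+1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first work with the instance of Definition~\ref{def:instance}, and rescale at the end. By conditioning on the seed, we may assume that the method is deterministic. A bar denotes projection onto $B$.

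\emph{The fold is never reached.} Consider the auxiliary run in which each query $v$ is answered by $R_0\bar v$ in place of $Rv$. Apply Gram--Schmidt to its projected queries $\bar v_0,\dots,\bar v_{K-1}$. Whenever one of them lies in the current span, use instead the first standard basis vector outside that span. This produces orthonormal vectors $q_j$ with $\bar v_{j-1}\in Q_j$. The first query is nonrandom, and by induction the first $j$ answers are $\F_j$-measurable. Hence $q_1,\dots,q_K$ is an exploration, and the spaces
\[
W_k=Q_k+\operatorname{span}(\bar y_1,\dots,\bar y_k)
\]
satisfy the hypotheses of Proposition~\ref{prop:affine}.

Assume the conclusions of that proposition and of Lemma~\ref{lem:fold}. Then $W_K\cap B\subseteq E$. So $Rx=R_0\bar x$ for each of the first $K$ queries and outputs $x$ of the auxiliary run. By induction the true run coincides with the auxiliary run, and $r(\bar y_k)=r_0(\bar y_k)$ for $k\le K$.

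\emph{The Fej\'er residual.} The averaged reflection is itself a method, with queries $R^j0$ and outputs $\hat y_k$. Assume the conclusions of Proposition~\ref{prop:affine} for its auxiliary run too. All our assumptions together fail with probability at most $C\delta$. By part (i) of the proposition, the points $R_0^j0=2h_{j-1}$, $1\le j\le K$, lie in $B$, and so do their averages with $0$. The previous paragraph then shows that
\begin{equation}\label{eq:fejres}
r(\hat y_k)=\frac1{k+1}\sum_{j=0}^kr_0(R_0^j0)=\frac{h_k}{k+1},\qquad
\norm{r(\hat y_k)}\le\frac{1+C\sqrt\delta}{\sqrt{k+1}} .
\end{equation}
For small $\delta_0$ the last numerator is at most $5/4$.

\emph{The floor.} We claim that, for each $k\le K$,
\begin{equation}\label{eq:unscaled}
\norm{r(y_k)}^2\ge\frac{1-C\delta}{k+1}+\frac12\norm{r(y_k)-r(\hat y_k)}^2 .
\end{equation}
Let $t=\sqrt{k+1}\,\norm{r(y_k)}$. If $t\ge4$, then $t^2\ge1+\frac12(t+\frac54)^2$, and the claim follows from \eqref{eq:fejres}. If $t<4$, Lemma~\ref{lem:fold}(iii) gives $\norm{r_0(\bar y_k)}\le5/\sqrt{k+1}$, so Proposition~\ref{prop:affine}(ii) applies to $\bar y_k$. In particular $\norm{\bar y_k}<\varrho$. Hence $y_k=\bar y_k+y^\perp$ with $y^\perp\perp\C^n$, and $r(y_k)=r_0(\bar y_k)-y^\perp/2$. Passing from $r_0(\bar y_k)$ to $r(y_k)$ adds $\norm{y^\perp}^2/4$ to the left side of the inequality in that proposition, and half as much to the right side. This proves \eqref{eq:unscaled}.

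\emph{Rescaling.} Replace $R$ by $y\mapsto R(Ly)/L$. A method for the rescaled instance corresponds to a method for the original one, with all distances and residuals divided by $L$. On the event $\norm z>L$, whose probability has already been counted, use $M=0$ instead. Then $d_0\le1$ always. Since $K+1\le L^2\le(1+C\delta)(K+1)$, the theorem follows from \eqref{eq:fejres} and \eqref{eq:unscaled} when $\delta$ is a small enough absolute multiple of $\varepsilon$.
\end{proof}

\subsection{Consequences: the minimax value and skew-adjoint instances}

\begin{corollary}[The randomized minimax value]\label{cor:value}
For all $K,d\ge1$,
\[
\frac{1-C(K/d)^{1/13}}{K+1}\le V_K(d)\le\frac1{K+1}.
\]
In infinite dimension, $V_K(\infty)=1/(K+1)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:halpern}. Averaging over the instance of Theorem~\ref{thm:main} gives $V_K(d)\ge(1-\varepsilon)^{3/2}/(K+1)$ whenever $d\ge C\varepsilon^{-13}K$. For finite $d$ take $\varepsilon=(CK/d)^{1/13}$; the claim is trivial if this is at least $1$. For $d=\infty$ let $\varepsilon\to0$.
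\end{proof}

\begin{corollary}[Skew-adjoint instances]\label{cor:affine}
There are absolute constants $c,C>0$ such that, for each $K$, some random operator $M(x)=A(x-z_0)$ with $A$ skew-adjoint, in dimension at most $CK$, has the following property. Every method in $\Ar$ satisfies, with probability at least $9/10$,
\[
\norm{r(y_k)}\ge\frac{c\,d_0}{\sqrt{(K+1)(k+1)}}\qquad\text{for all }1\le k\le K .
\]
\end{corollary}
\begin{proof}
Take $R_0$ on $\C^n$. It corresponds to $A=(I-U)(I+U)^{-1}$ and $z_0=2(I-U)^{-1}e$. Form the spaces $W_k$ as in the proof of Theorem~\ref{thm:main}, without projecting onto $B$. By Proposition~\ref{prop:affine}(ii), $\norm{r_0(y_k)}^2\ge(1-C\delta)/(k+1)$ for all $k\le K$, with probability at least $1-C\delta$.

By rotation invariance, the eigenangles of $U$ have constant intensity $n/(2\pi)$. So with probability at least $1-\delta$ none lies in $[-\pi\delta/n,\pi\delta/n]$. The expectation of $\norm{z_0}^2$ restricted to this event is at most
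\[
\frac1\pi\int_{\pi\delta/n}^\pi\csc^2(\theta/2)\,d\theta\le\frac n\delta .
\]
Thus $d_0\le\sqrt n/\delta$ with probability at least $1-2\delta$. Now fix $\delta$ to be a small absolute constant.
\end{proof}

\section{Discussion and open problems}

\textbf{What randomization can achieve.} When $d/K$ is large, Halpern's iteration is optimal up to a factor $1-o(1)$ among all methods that see $M$ through its resolvent. This covers sketched, randomly restarted and randomly safeguarded versions of Anderson acceleration. The construction fits in linear dimension because it never hides individual directions $U^ie$. It hides only smooth averages of them, and Theorem~\ref{thm:speed} controls these by the ratio $K/d$.

\textbf{Open problems.}
(1) \emph{The exact threshold.} We have not optimized the exponent $13$. We do not know whether $d/K\to\infty$ is necessary for $(K+1)V_K(d)\to1$, or whether a fixed ratio suffices as $K\to\infty$.
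(2) \emph{Linear instances.} The sharp constant relies on the fold. It is open whether the constant $c$ of Corollary~\ref{cor:affine} can be brought arbitrarily close to $1$ in linear dimension.
(3) \emph{Strong monotonicity.} The deterministic theorem of \cite{PR} also covers strongly monotone operators. Its randomized counterpart in linear dimension is not addressed here.

\appendix
\section{A moment lemma}

Integrals in the next statement, and in its applications, are taken against the uniform probability measure on the unit circle.

\begin{lemma}\label{lem:haar}
Let $T$ be a Haar unitary on a complex space of dimension $m\ge2$. For a fixed linear map $A$ and finitely many fixed vectors $w_l$,
\[
\E\Big\|A\sum_{l\ne0}T^lw_l\Big\|^2\le\frac2m\norm A_F^2\sum_{l\ne0}\norm{w_l}^2 .
\]
Consequently, for $U$ and $e$ as in Section~\ref{sec:explore} and every continuous function $F$ on the unit circle,
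\begin{equation}\label{eq:conc}
\E\Big|e^*F(U)e-\int F\Big|^2\le\frac2n\int|F|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The law of $T$ is invariant under multiplication by unimodular scalars, so terms with different $l$ are orthogonal in $L^2$. It therefore suffices to show that $\Sigma=\E[T^lww^*T^{-l}]\preceq\frac2mI$ for a unit vector $w$ and $l\ne0$. The matrix $\Sigma$ has trace one and commutes with every unitary that fixes $w$. Hence $\Sigma=\lambda ww^*+\mu(I-ww^*)$ with $\mu\le1/(m-1)\le2/m$. The number $\lambda=\E|w^*T^lw|^2$ does not depend on $w$. Averaging it over the unit sphere gives
\[
\lambda=\frac{m+\E|\operatorname{tr}T^l|^2}{m(m+1)}\le\frac2{m+1},
\]
by the classical identity $\E|\operatorname{tr}T^l|^2=\min(|l|,m)$ \cite[Thm.~2.1]{DE}.

For a Laurent polynomial $F=\sum_lF_lu^l$, \eqref{eq:conc} follows by conditioning on $e$ and taking $A=e^*$ and $w_l=F_le$. The general case follows by uniform approximation.
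\end{proof}

\end{document}
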